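\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bG}{\mathbb G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Limits on the Synchronization of Linear and Concave Multivariate Hawkes Processes}
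\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines how far mutual excitation can replace the simultaneous events of generalized multivariate Hawkes processes. We consider non-explosive marked Hawkes processes with deterministic non-negative kernels and a linear or, more generally, non-decreasing concave link. Hidden coordinates and arbitrary time dependence are allowed. If at most $k<d$ of the $d$ observed coordinates jump together, and the counts $N^i_T$ are square integrable with average $\bar N_T$, we prove that
\[
\sum_{i=1}^d\Var(N^i_T-\bar N_T)\ \ge\ c(d/k)\sum_{i=1}^d\E N^i_T
\]
for an explicit function $c$, with $c(2)=1/8$, $c(3)=2/9$ and $c(r)=1-\frac43\sqrt{2/r}+O(1/r)$. The constant is optimal when $d/k=2$ or $d/k\ge3$, and thus in every dimension for processes without common event times. The bound fails for convex links. For linear processes we also prove an anti-concentration inequality that needs no moments, and we show that a weak limit with simple coordinates cannot have more coordinates jumping together than the approximating processes allow.

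\bigskip
\noindent{\small\textbf{Mathematics Subject Classification (2020):} 60G55, 60E15, 60J80}
\end{abstract}

\tableofcontents

\section{Introduction}

The processes introduced by Hawkes \cite{H71} describe streams of events that excite themselves and one another. In their classical multivariate form, no two coordinates ever jump at the same time. Bielecki, Jakubowski and Niew\k{e}g\l owski \cite{BJN} (see also \cite{BJN22,BJN23}) removed this restriction. In their generalized multivariate Hawkes processes (GMHPs) one event may involve any set of coordinates, and they propose this feature for models of earthquakes, epidemics and co-jumps of prices.

Data of this kind are recorded at a finite resolution, so exact simultaneity is never seen. One may therefore suspect that common events could be dispensed with. A classical process with very fast kernels, helped by marks and hidden coordinates, might produce nearly the same counts. In this paper we show that it cannot, and we determine how close it can come in the sense of variance.

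We measure the disagreement of $d$ counts $N^1_T,\dots,N^d_T$ with average $\bar N_T$ by the ratio
\begin{equation}\label{eq:R}
R=\frac{\sum_{i=1}^d\Var(N^i_T-\bar N_T)}{\sum_{i=1}^d\E N^i_T}.
\end{equation}
Independent Poisson processes have $R=1-1/d$. A GMHP whose events are all common to the $d$ coordinates has $R=0$. Our main result, Theorem \ref{thm:main}, concerns non-explosive linear or concave Hawkes processes with square integrable counts. It states that if at most $k<d$ of the coordinates jump together, then $R\ge c(d/k)$, where
\begin{equation}\label{eq:c}
c(r)=1-\frac1m-\frac{m-1}{r}+\frac{m(m^2-1)}{12r^2}
\qquad\text{for }\ \binom m2\le r\le\binom{m+1}2,\quad m=2,3,\dots
\end{equation}
The bound does not depend on the kernels, the marks, the number of hidden coordinates or the length of the window. By Theorem \ref{thm:sharp} it cannot be improved if $d/k=2$ or $d/k\ge3$, even for linear processes with exponential decay and finitely many marks. Without common event times, the infimum of $R$ is thus $\frac18,\frac29,\frac7{24},\frac{26}{75},\frac7{18}$ for $d=2,\dots,6$.

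For linear processes we go beyond second moments. If the $d$ coordinates never all jump together, the probability that their counts coincide at a value of at least $n$ is at most $3(d-1)^{3/2}/\sqrt n$. Moreover, no GMHP with common event times is a weak limit of linear Hawkes processes without them.

The moments of a given linear Hawkes process are well understood \cite{H71,JHR}. The closest earlier result is due to Bacry, Delattre, Hoffmann and Muzy \cite[Proposition 2.1]{BDHM}. For two coordinates that excite each other through an exponential kernel of mass $\rho<1$, they found that the long-run variance of $N^1-N^2$ is $(1+\rho)^{-2}$ times its Poisson value. Their model is the extremal example for $d=2$, and our contribution in that case is that no other model in the class does better. We are not aware of an earlier bound of this uniformity, or of the constants for $d\ge3$. The idea of bounding the order of synchrony from below by cumulants of binned counts is due to Staude, Rotter and Gr\"un \cite{SRG}, who work with compound Poisson processes, without excitation. Hern\'andez Ru\'iz \cite{HR} gives a cumulant obstruction for sums of Hawkes counts, whereas we deal with differences. Limits on noise suppression in birth and death networks \cite{LVP,And} are similar in spirit, but concern stationary copy numbers.

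The proof of the main result has two ingredients. The first extends the family trees of Hawkes and Oakes \cite{HO} to concave intensities, in such a way that deleting an event together with its descendants gives the process in which that event did not happen. The second is a potential function that changes along the trees by the move-to-front rule, familiar from the analysis of self-organizing lists \cite{ST}.

Three restrictions should be kept in mind. Kernels are deterministic, as in Section 4 of \cite{BJN}, or are random but known at time $0$. Inhibition and convex links are excluded, and Example \ref{ex:convex} shows that the variance bound fails for the latter. For $1<d/k<3$ with $d/k\ne2$ we prove the bound but do not determine the best constant.

Section \ref{sec:concave} introduces concave Hawkes processes and their genealogy. The lower bound is proved in Section \ref{sec:bound}, and nearly extremal processes are constructed in Section \ref{sec:constr}. Section \ref{sec:dist} contains the distributional results, and Section \ref{sec:app} describes some applications. Two technical lemmas are proved in the Appendix. Background on marked point processes and compensators can be found in \cite{Jac,LB}.

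\section{Concave Hawkes process}\label{sec:concave}

Fix $T>0$ and a Borel mark space $\cX$, and let $\cZ=(0,T]\times\cX$. A \emph{history} is a finite set $\xi\subset\cZ$ whose points have distinct times. We write $\xi_{<t}$ and $\xi_{\le t}$ for its restrictions in time. An \emph{intensity kernel} is a measurable family of finite measures $\kappa(t,\xi,dx)$ on $\cX$ such that $\kappa(t,\xi,\cdot)=\kappa(t,\xi_{<t},\cdot)$ and $\int_0^T\kappa(t,\xi,\cX)\,dt<\infty$ for every history $\xi$.

Starting at time $s$ from a history $\xi=\xi_{\le s}$, draw a new point from the sub-probability law
\begin{equation}\label{eq:next}
\exp\Big(-\int_s^t\kappa(u,\xi,\cX)\,du\Big)\,\kappa(t,\xi,dx)\,dt,\qquad s<t\le T,
\end{equation}
and stop with the remaining probability. Add the new point to the history and repeat from its time. We denote by $\bP_{s,\xi}$ the law of the resulting sequence of points, those of $\xi$ included. After time $s$ and until explosion, this marked point process $N$ has the compensator $\kappa(t,N_{<t},dx)\,dt$ in its natural filtration \cite{Jac,LB}.

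We say that $N$ \emph{has kernel} $\kappa$ if its law is $\bP_{0,\emptyset}$. Its points, in the order of time, are $Z_n=(T_n,X_n)$, and $T_n=\infty$ if there is no $n$-th point. \emph{Throughout the paper we assume that $N$ has almost surely finitely many points.} Sums over $n$ run over these points.

\begin{definition}\label{def:concave}
We call $N$ a \emph{concave Hawkes process} if its kernel satisfies
\begin{equation}\label{eq:submod}
0\le\kappa(t,\xi'\cup\{z\},A)-\kappa(t,\xi',A)\le\kappa(t,\xi\cup\{z\},A)-\kappa(t,\xi,A)
\end{equation}
for all $t$ and measurable $A\subset\cX$, whenever $\xi\subset\xi'$, $z\notin\xi'$ and $\xi'\cup\{z\}$ is a history. We call $N$ a \emph{linear Hawkes process} if
\begin{equation}\label{eq:linear}
\kappa(t,\xi,dx)=\eta(t,dx)+\sum_{z\in\xi_{<t}}f(t,z,dx)
\end{equation}
for deterministic non-negative kernels $\eta$ and $f$, where $f(t,z,\cdot)=0$ unless $t$ is later than $z$.
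\end{definition}

Linear processes are concave. So are the nonlinear Hawkes processes \cite{BM} with
\begin{equation}\label{eq:link}
\kappa(t,\xi,dx)=\phi_x\Big(\mu(t,x)+\sum_{z\in\xi_{<t}}h(t,z,x)\Big)Q(dx),
\end{equation}
where $Q$ is a measure, $\mu,h\ge0$, and the links $\phi_x:\R_+\to\R_+$ are non-decreasing and concave. Condition \eqref{eq:submod} says that the intensity is a monotone submodular function of the past. The same condition is standard in the study of influence in networks \cite{MR}.

\subsection{Genealogy of a concave Hawkes process}

Let $\xi=\{z_1,\dots,z_n\}$ be a history before time $t$, listed in the order of time. Suppose that each $j\in\{1,\dots,n\}$ has a parent $j^-\in\{0,\dots,j-1\}$, where $0$ is an artificial root. We write $j\preceq l$ if $j=l$ or $j$ is an ancestor of $l$, and for $j\ge1$ we let $D_j=\{z_l:j\preceq l\}$. Define, as set functions on $\cX$,
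\[
\ell_0=\kappa(t,\xi,\cdot),\qquad \ell_j=\kappa(t,\xi,\cdot)-\kappa(t,\xi\setminus D_j,\cdot)\quad(1\le j\le n),
\]
\[
\kappa_j=\ell_j-\sum_{l:\ l^-=j}\ell_l\quad(0\le j\le n).
\]

\begin{lemma}\label{lem:split}
Under \eqref{eq:submod}, each $\kappa_j$ is a non-negative measure, and $\sum_{l\succeq j}\kappa_l=\ell_j$.
\end{lemma}

\begin{proof}
Fix $A$, abbreviate $\kappa(t,\xi,A)$ to $\kappa(\xi)$, and put $\Lambda(D)=\kappa(\xi)-\kappa(\xi\setminus D)$ for $D\subset\xi$. Then $\Lambda$ is non-decreasing and $\Lambda(\xi)\le\kappa(\xi)$. Let $D$ and $D'$ be disjoint. Adding the points of $D'$ one at a time to both of the sets $\xi\setminus(D\cup D')\subset\xi\setminus D'$, we get from \eqref{eq:submod}
\[
\Lambda(D\cup D')-\Lambda(D)=\kappa(\xi\setminus D)-\kappa(\xi\setminus(D\cup D'))\ge\kappa(\xi)-\kappa(\xi\setminus D')=\Lambda(D').
\]
The sets $D_l$ with $l^-=j$ are disjoint subsets of $D_j$, or of $\xi$ if $j=0$. Hence $\kappa_j(A)\ge0$. The sum in the second assertion telescopes.
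\end{proof}

We now use \eqref{eq:next} to construct a process with marks in $\cX\times\{0,1,2,\dots\}$, in which a point with mark in $dx$ and parent $j$ arrives with intensity $\kappa_j(dx)$. Let $\bG=(\cG_t)$ be its completed natural filtration, and let $N$ be the process obtained by forgetting the parents. From now on $D_n$ consists of $Z_n$ and all its descendants up to time $T$, and $D_n=\emptyset$ if $T_n=\infty$.

\begin{proposition}\label{prop:prune}
The process $N$ has kernel $\kappa$. On $\{T_n\le T\}$, the conditional laws of $N$ and of $N\setminus D_n$ given $\cG_{T_n}$ are $\bP_{T_n,N_{\le T_n}}$ and $\bP_{T_n,N_{<T_n}}$, respectively.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:split}, the $\bG$-intensity of $N$ until explosion is $\sum_j\kappa_j=\kappa(t,N_{<t},\cdot)$. Lemma \ref{lem:unique}, applied at the times $0$ and $T_n\wedge T$, gives both statements about $N$. In particular there is no explosion.

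After $T_n$, a new point belongs to $N\setminus D_n$ exactly when its parent $j$ does not satisfy $j\succeq n$. The $\bG$-intensity of such points is
\[
\ell_0-\ell_n=\kappa\big(t,(N\setminus D_n)_{<t},\cdot\big).
\]
Since $(N\setminus D_n)_{\le T_n}=N_{<T_n}$, Lemma \ref{lem:unique} gives the remaining statement.
\end{proof}

\begin{remark}
For a linear kernel, $\kappa_0=\eta(t,\cdot)$ and $\kappa_j=f(t,z_j,\cdot)$, and we recover the usual genealogy of \cite{HO}. For a concave kernel, different subtrees are in general dependent. We will need only Proposition \ref{prop:prune}.
\end{remark}

\subsection{A variance inequality}

For a bounded measurable function $g:\cZ\to\R^d$ we put
\begin{equation}\label{eq:FJ}
F=F(N)=\sum_n g(Z_n),\qquad J=\#\{n:g(Z_n)\ne0\}.
\end{equation}
The Euclidean norm and inner product are denoted by $|\cdot|$ and $\langle\cdot,\cdot\rangle$.

\begin{proposition}\label{prop:var}
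Let $N$ be a concave Hawkes process with the above genealogy, and assume that $\E J^2<\infty$. Let $H_0\in\R^d$, and let $H_n$, $n\ge1$, be uniformly bounded $\cG_{T_n}$-measurable random vectors such that $H_n=H_{n^-}$ whenever $g(Z_n)=0$. Then
\begin{equation}\label{eq:master}
\E|F-\E F|^2\ \ge\ \E\sum_n\Big(2\langle H_n,g(Z_n)\rangle-|H_n-H_{n^-}|^2\Big)-2\langle H_0,\E F\rangle.
\end{equation}
\end{proposition}

\begin{proof}
We first show that on $\{T_n\le T\}$ the jump of the martingale $M_t=\E(F\,|\,\cG_t)$ at $T_n$ equals
\begin{equation}\label{eq:jump}
v_n=\E\Big(\sum_{l\succeq n}g(Z_l)\,\Big|\,\cG_{T_n}\Big).
\end{equation}
By linearity it suffices to do this for scalar $g\ge0$. Let $U(s,\xi)\in[0,\infty]$ be the mean of $F$ under $\bP_{s,\xi}$, and let $I(t)=\int_0^t\kappa(u,\xi,\cX)\,du$. Conditioning on the next point gives
\[
e^{-I(s)}U(s,\xi)=e^{-I(T)}F(\xi)+\int_s^T\!\!\int_\cX e^{-I(t)}\,U\big(t,\xi\cup\{(t,x)\}\big)\,\kappa(t,\xi,dx)\,dt .
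\]
So if $U(s_0,\xi)<\infty$, then $U(\cdot,\xi)$ is continuous on $[s_0,T]$. By Lemma \ref{lem:unique}, $U(\sigma,N_{\le\sigma})=\E(F\,|\,\cG_\sigma)<\infty$ almost surely for every stopping time $\sigma\le T$. It follows that $U(t,N_{\le t})$ is a c\`adl\`ag version of $M$, and that its jump at $T_n$ is $U(T_n,N_{\le T_n})-U(T_n,N_{<T_n})$. By Proposition \ref{prop:prune} this equals $\E(F(N)-F(N\setminus D_n)\,|\,\cG_{T_n})$, which is \eqref{eq:jump}.

Put $h_n=H_n-H_{n^-}$. Since $M$ is square integrable,
\[
\E|F-\E F|^2\ge\E\sum_n|v_n|^2\ge\E\sum_n\big(2\langle h_n,v_n\rangle-|h_n|^2\big).
\]
The vector $h_n$ is $\cG_{T_n}$-measurable, and the $h_n$ telescope along each line of descent. Therefore
\[
\E\sum_n\langle h_n,v_n\rangle=\E\sum_{n}\sum_{l\succeq n}\langle h_n,g(Z_l)\rangle=\E\sum_l\langle H_l-H_0,g(Z_l)\rangle .
\]
The interchanges are justified because the double sum has at most $J^2$ non-zero terms, all uniformly bounded. This proves \eqref{eq:master}.
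\end{proof}

\section{Synchronization of the coordinates}\label{sec:bound}

\subsection{Definition}

Fix $d\ge2$ and a measurable map $S$ from $\cZ$ to the subsets of $\{1,\dots,d\}$. We interpret $S(z)$ as the set of observed coordinates that jump at the event $z$. Events with $S(z)=\emptyset$ are hidden.

\begin{definition}
The \emph{observed coordinates} of $N$ and their average are
\[
N^i_t=\#\{n:T_n\le t,\ i\in S(Z_n)\},\qquad \bar N_t=\frac1d\sum_{i=1}^dN^i_t .
\]
They have \emph{order at most $k$} if almost surely $|S(Z_n)|\le k$ for all $n$.
\end{definition}

A mark of a GMHP \cite[Section 3]{BJN} is a vector $x$ with entries $x_i\in E_i\cup\{\Delta\}$, where $E_i$ is the mark space of coordinate $i$ and $x_i=\Delta$ means that this coordinate does not jump. To observe the first $d$ coordinates of a GMHP of any dimension, take $S(t,x)=\{i\le d:x_i\ne\Delta\}$. Order at most $1$ then means that these coordinates have no common event times. Since $S$ may depend on $t$, each coordinate may also be counted over its own window.

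We will use the following description of the function \eqref{eq:c}. For $r>1$, let $\tau\in(1,r)$ be the unique solution of $\sum_{j\ge0}(\tau-j)^+=r$, and put
\begin{equation}\label{eq:ab}
b_j=\frac{(\tau-j)^+}{r}\quad(j\ge1),\qquad a=\sum_{j\ge1}b_j=1-\frac\tau r .
\end{equation}

\begin{lemma}\label{lem:c}
We have
\begin{equation}\label{eq:cid}
c(r)=a^2+\sum_{j\ge1}b_j^2=a-\frac1r\sum_{j\ge1}jb_j>0,
\end{equation}
and $c(r)=1-\frac43\sqrt{2/r}+O(1/r)$ as $r\to\infty$.
\end{lemma}

\begin{proof}
With $m$ as in \eqref{eq:c}, we have $m-1\le\tau\le m$ and $\tau=r/m+(m-1)/2$. Hence
\[
r^2\Big(a^2+\sum_{j\ge1}b_j^2\Big)=r^2-2r\tau+\sum_{j=0}^{m-1}(\tau-j)^2=r^2-2r\tau+\frac{r^2}m+\frac{m(m^2-1)}{12}=r^2c(r).
\]
If $b_j>0$, then $j/r=1-a-b_j$. Multiplying by $b_j$ and summing gives the second equality. The expansion follows from \eqref{eq:c} and $m=\sqrt{2r}+O(1)$.
\end{proof}

\subsection{The lower bound}

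\begin{theorem}\label{thm:main}
Let $N$ be a concave Hawkes process whose observed coordinates have order at most $k$, where $1\le k<d$. If $\E(N^i_T)^2<\infty$ for $i=1,\dots,d$, then
\begin{equation}\label{eq:main}
\sum_{i=1}^d\Var(N^i_T-\bar N_T)\ \ge\ c(d/k)\sum_{i=1}^d\E N^i_T .
\end{equation}
\end{theorem}

\begin{proof}
Let $r=d/k$ and $c=c(r)$. For $S\subset\{1,\dots,d\}$ put $g_S=\one_S-\frac{|S|}d\one$, where $\one_S\in\R^d$ is the indicator vector of $S$ and $\one=(1,\dots,1)$. We take $g(z)=g_{S(z)}$ in \eqref{eq:FJ}. Then $F=(N^i_T-\bar N_T)_{i\le d}$ and $J\le\sum_iN^i_T$.

Give the positions $q=1,\dots,d$ of a list the weights
\[
w_q=\sum_{j\ge1}b_j\one_{\{q\le jk\}}.
\]
They lie in $[0,a]$, and $w_q=a$ for $q\le k$. If $b_j>0$, then $jk<\tau k<d$. So the average weight is $\bar w=r^{-1}\sum_jjb_j=a-c$, by \eqref{eq:cid}.

For an ordering $\pi$ of $\{1,\dots,d\}$, let $H(\pi)\in\R^d$ assign to each $i$ the weight of its position. Let $\pi^S$ be the ordering obtained by moving the elements of $S$ to the front, preserving the relative order within $S$ and within its complement. We claim that for $|S|\le k$
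\begin{equation}\label{eq:mtf}
\langle H(\pi^S),g_S\rangle=c|S|,\qquad |H(\pi^S)-H(\pi)|^2\le c|S| .
\end{equation}
After the move all elements of $S$ have weight $a$, so the inner product is $|S|(a-\bar w)=c|S|$. For the inequality, note that each element of $S$ changes its weight by at most $a$. Every other element moves back by at most $|S|\le k$ places. It therefore crosses at most one of the boundaries between the positions $jk$ and $jk+1$, and if it does, its weight changes by $b_j$. Each boundary is crossed in this way by at most $|S|$ elements. The squared distance is thus at most $|S|(a^2+\sum_jb_j^2)=c|S|$.

The average of $H(\pi)$ over all orderings is $\bar w\one$, which is orthogonal to $\E F$. So we can choose $\pi_0$ with $\langle H(\pi_0),\E F\rangle\le0$. We pass orderings from parents to children by setting
\[
\pi_n=(\pi_{n^-})^{S(Z_n)},\qquad H_n=H(\pi_n).
\]
Since $k<d$, the equality $g(Z_n)=0$ forces $S(Z_n)=\emptyset$, and then $H_n=H_{n^-}$. Proposition \ref{prop:var} applies, and with \eqref{eq:mtf} it gives
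\[
\E|F-\E F|^2\ge\E\sum_n\big(2c|S(Z_n)|-c|S(Z_n)|\big)=c\sum_{i=1}^d\E N^i_T .\qedhere
\]
\end{proof}

For two coordinates the same method bounds the number of common events.

\begin{proposition}\label{prop:quarter}
Let $N$ be a concave Hawkes process, let $g$ be bounded and integer-valued, and assume that $\E J^2<\infty$. Then $\Var F\ge\frac14\E J$. In particular, if $N^1_T$ and $N^2_T$ are square integrable, the number $N^c_T$ of their common events satisfies
\begin{equation}\label{eq:common}
\E N^c_T\ \ge\ \tfrac12\big(\E N^1_T+\E N^2_T\big)-2\Var(N^1_T-N^2_T).
\end{equation}
\end{proposition}

\begin{proof}
Choose $H_0=\pm\frac14$ with $H_0\,\E F\le0$. Put $H_n=\frac14\operatorname{sgn}g(Z_n)$ if $g(Z_n)\ne0$, and $H_n=H_{n^-}$ otherwise. Each point with $g(Z_n)\neq0$ contributes at least $\frac12-\frac14$ to the sum in \eqref{eq:master}, and the other points contribute $0$. For \eqref{eq:common} take $F=N^1_T-N^2_T$, so that $J=N^1_T+N^2_T-2N^c_T$.
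\end{proof}

\begin{remark}\label{rem:mix}
A variance is at least the mean of the conditional variance. So Theorem \ref{thm:main} and Proposition \ref{prop:quarter} also hold for mixtures of concave Hawkes processes. This covers kernels that depend on an exogenous random environment. It also covers stationary processes of the form \eqref{eq:linear} or \eqref{eq:link} on the whole line, by conditioning on the past before time $0$.
\end{remark}

\subsection{An example without concavity}

\begin{example}\label{ex:convex}
\textbf{A convex link.} Let $\cX=\{1,2\}$, $S(t,x)=\{x\}$ and $T=2$. Fix $\lambda>1$ and put $\vartheta=\lambda-\lambda^{2/3}$. On $(0,1]$ both coordinates have intensity $\lambda$, which produces independent Poisson counts $A_1$ and $A_2$. On $(1,2]$ their intensities are $(A_2-\vartheta)^+$ and $(A_1-\vartheta)^+$, respectively. This kernel has the form \eqref{eq:link} with $\mu,h\ge0$ and the non-decreasing convex link $\phi(y)=(y-\vartheta)^+$. There are no common event times.

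Given $(A_1,A_2)$, the difference $N^1_T-N^2_T$ has mean $A_1\wedge\vartheta-A_2\wedge\vartheta$ and variance $(A_1-\vartheta)^++(A_2-\vartheta)^+$. Hence
\begin{align*}
\Var(N^1_T-N^2_T)&=2\Var(A_1\wedge\vartheta)+2\E(A_1-\vartheta)^+\\
&\le2\lambda^{-4/3}\,\E(A_1-\lambda)^4+2(\lambda^{2/3}+\lambda^{1/2})=O(\lambda^{2/3}),
\end{align*}
where we used $\E(A_1-\lambda)^4=3\lambda^2+\lambda$. Since $\E(N^1_T+N^2_T)\ge2\lambda$, the ratio \eqref{eq:R} tends to $0$ as $\lambda\to\infty$. Thus the first inequality in \eqref{eq:submod} alone gives no positive lower bound.
\end{example}

\section{Construction of nearly extremal generalized multivariate Hawkes processes}\label{sec:constr}

In this section $r=d/k$ equals $2$ or is at least $3$. This includes $k=1$ for every $d\ge2$. We keep the notation \eqref{eq:ab} and the vectors $g_S$ from the proof of Theorem \ref{thm:main}. The symmetric group $\mathfrak S_d$ acts on $\R^d$ by $(\pi u)_{\pi(q)}=u_q$.

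\subsection{The construction}

\emph{Step 1.} Let $L\ge1$ be the largest $j$ with $b_j>0$, so that $L<\tau\le L+1$. Then $r\ge L+1$. This is clear for $L=1$, and for $L\ge2$ we have $r>L(L+1)/2\ge L+1$. So we can define
\[
u=(\underbrace{a,\dots,a}_{k},\underbrace{-b_1,\dots,-b_1}_{k},\dots,\underbrace{-b_L,\dots,-b_L}_{k},0,\dots,0)\in\R^d .
\]
The entries of $u$ sum to zero, and $|u|^2=k\,c(r)$.

\medskip
\emph{Step 2.} We show that $u'=u-g_{\{1,\dots,k\}}$ is a convex combination of permutations of $u$. We have $a-1+1/r=-b_1$, and $-b_j+1/r=-b_{j+1}$ for $1\le j<L$. So the first $Lk$ entries of $u'$ are exactly the negative entries of $u$. The next $k$ entries equal $(L+1-\tau)/r\in[0,1/r)$, and any further entries equal $1/r$.

The last $d-Lk$ entries of $u'$ sum to $ka$, because all entries sum to zero. They also lie in $[0,a]$. Indeed, if $r\ge3$, then $\tau\ge2$ and $a\ge b_1\ge1/r$. If $r=2$, then $L=1$, $\tau=3/2$, and these entries all equal $1/4=a$. The vertices of the polytope $\{y\in[0,a]^{d-Lk}:\sum_qy_q=ka\}$ have $k$ entries equal to $a$ and all others zero. Consequently
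\begin{equation}\label{eq:convex}
u-g_{\{1,\dots,k\}}=\sum_{\sigma\in\mathfrak S_d}\gamma_\sigma\,\sigma u
\end{equation}
for some probability vector $(\gamma_\sigma)$.

\medskip
\emph{Step 3.} For $\pi,\sigma\in\mathfrak S_d$ put
\[
S(\pi)=\{\pi(1),\dots,\pi(k)\},\qquad g(\pi)=g_{S(\pi)},\qquad v(\pi)=\pi u,\qquad P(\pi,\pi\sigma)=\gamma_\sigma .
\]
The matrix $P$ is doubly stochastic. Applying $\pi$ to \eqref{eq:convex} gives
\begin{equation}\label{eq:poisson}
g=v-Pv .
\end{equation}

\emph{Step 4.} For $\mu,\beta>0$ and $0<\rho<1$, let $N$ be the linear Hawkes process with marks in $\mathfrak S_d$ and
\begin{equation}\label{eq:extremal}
\eta(t,\{\pi\})=\frac{\mu}{d!},\qquad f\big(t,(s,\pi),\{\pi'\}\big)=\rho P(\pi,\pi')\,\beta e^{-\beta(t-s)}\quad(s<t).
\end{equation}
We identify $\pi$ with the vector whose $i$-th entry is $\pi$ for $i\in S(\pi)$ and $\Delta$ otherwise. Then $N$ is a GMHP of dimension $d$ with $E_1=\dots=E_d=\mathfrak S_d$, and each of its events involves exactly $k$ coordinates.

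\subsection{Optimality of the lower bound}

Here and in Section \ref{sec:dist} we use the cluster representation of a linear Hawkes process (\cite{HO}, and \cite[Section 4]{BJN} for GMHPs). Immigrants form a Poisson process with mean measure $\eta(t,dx)\,dt$, and every point $z$ independently has a Poisson process of children with mean measure $f(t,z,dx)\,dt$. The representation holds under our assumptions, since these measures are finite and the successive points of the cluster process follow the rule \eqref{eq:next}.

\begin{theorem}\label{thm:sharp}
Let $d/k=2$ or $d/k\ge3$, and let $T>0$. For the process \eqref{eq:extremal}, the counts are square integrable and the ratio \eqref{eq:R} satisfies
\[
\lim_{\beta\to\infty}R\ \le\ \frac{c(d/k)}{\rho}.
\]
Hence the constant in Theorem \ref{thm:main} is optimal for these $d$ and $k$, already among linear GMHPs with finite mark spaces, exponential decay and no hidden coordinates.
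\end{theorem}

\begin{proof}
Use the same immigrants and marked family trees for all $\beta$, with delays equal to standard exponential variables divided by $\beta$. As $\beta\to\infty$, the counts on $(0,T]$ increase almost surely to the counts of the complete clusters of the immigrants in $(0,T]$. The clusters are Galton--Watson trees with Poisson$(\rho)$ offspring, so their sizes are square integrable. The first two moments therefore converge to those of a compound Poisson vector.

Let $G_\pi$ be the sum of $g$ over a complete cluster whose root has mark $\pi$, and let $v_\rho(\pi)=\E G_\pi$. The vector $G_\pi-g(\pi)$ is compound Poisson, so
\[
v_\rho=g+\rho Pv_\rho,\qquad \E|G_\pi|^2=|v_\rho(\pi)|^2+\rho\sum_{\pi'}P(\pi,\pi')\,\E|G_{\pi'}|^2 .
\]
Write $\|y\|^2=\frac1{d!}\sum_\pi|y(\pi)|^2$. Since $P$ is doubly stochastic, the average of $\E|G_\pi|^2$ over $\pi$ is $\|v_\rho\|^2/(1-\rho)$. The numerator of \eqref{eq:R} thus tends to $\mu T\|v_\rho\|^2/(1-\rho)$, and the denominator tends to $\mu Tk/(1-\rho)$. Hence
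\begin{equation}\label{eq:limit}
\lim_{\beta\to\infty}R=\|v_\rho\|^2/k .
\end{equation}
Let $y=(I-\rho P)^{-1}v$. By \eqref{eq:poisson}, $v_\rho=(I-\rho P)^{-1}(I-P)v=y-Py$. As $P$ is a contraction for $\|\cdot\|$,
\[
\|v\|^2-\rho\|v_\rho\|^2=\|y-\rho Py\|^2-\rho\|y-Py\|^2=(1-\rho)\big(\|y\|^2-\rho\|Py\|^2\big)\ge0 .
\]
Since $\|v\|^2=k\,c(d/k)$, the stated bound follows. Optimality follows by letting $\rho\uparrow1$.
\end{proof}

\begin{remark}
For $d=2$ the construction gives the model of \cite{BDHM}. Its obvious extension to larger $d$, with $k=1$, lets each coordinate excite all the others equally. Then $Pg=-g/(d-1)$, and the right side of \eqref{eq:limit} tends to $(1-1/d)^3$ as $\rho\uparrow1$. This improves on independent Poisson processes by a term of order $1/d$, whereas the optimal improvement has order $1/\sqrt d$. The gain comes from the marks in \eqref{eq:extremal}. Along a line of descent, they keep a coordinate that has just jumped out of the next $L\approx\sqrt{2d/k}$ events.
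\end{remark}

\section{Distributional aspects of synchronization for linear Hawkes processes}\label{sec:dist}

A variance may be large because of rare outcomes. So Theorem \ref{thm:main} leaves open the possibility that the counts coincide with high probability. In this section we exclude this for linear processes, without assuming any moments.

\subsection{Anti-concentration}

\begin{theorem}\label{thm:anti}
Let $N$ be a linear Hawkes process, let $g:\cZ\to\{-1,0,1\}$ be measurable, and let $F$ and $J$ be given by \eqref{eq:FJ}. Then

\smallskip
i) $|\E e^{\mathrm i\theta F}|\le\E e^{-\theta^2J/8}$ for $|\theta|\le\pi$;

\smallskip
ii) $\bP(F=j,\ J\ge n)\le3/\sqrt n$ for every integer $j$ and every real $n>0$.
\end{theorem}

\begin{proof}
By conjugation it suffices to consider $0<\theta\le\pi$. Put $\alpha=\tan(\theta/4)$ and $s=\theta^2/8$. For a bounded function $u$ on $\cZ$ write
\[
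Ku(z)=\int_\cZ u(t,x)f(t,z,dx)\,dt,\qquad \nu(u)=\int_\cZ u(t,x)\,\eta(t,dx)\,dt .
\]
Let $F_{z,l}$ and $J_{z,l}$ be the sums \eqref{eq:FJ} over the first $l$ generations of a cluster with root $z$, the root being the first generation. For $0<\zeta\le1$ put
\[
u^\zeta_l(z)=1-\E\big(e^{\mathrm i\theta F_{z,l}}\zeta^{J_{z,l}}\big),\qquad p_l(z)=1-\E e^{-sJ_{z,l}} .
\]
Then $u_0^\zeta=p_0=0$, and the exponential formula for Poisson processes gives
\[
u^\zeta_{l+1}=1-\zeta^{|g|}e^{\mathrm i\theta g-Ku^\zeta_l},\qquad p_{l+1}=1-e^{-s|g|-Kp_l}.
\]
Since $N$ is finite, the same formula and bounded convergence give
\begin{equation}\label{eq:whole}
\E\big(e^{\mathrm i\theta F}\zeta^J\big)=\lim_{l\to\infty}e^{-\nu(u^\zeta_l)},\qquad \E e^{-sJ}=\lim_{l\to\infty}e^{-\nu(p_l)} .
\end{equation}

i) We prove by induction that
\begin{equation}\label{eq:cone}
\re u^\zeta_l-\alpha|\im u^\zeta_l|\ \ge\ p_l .
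\end{equation}
Assume this for $l$, and write $Ku_l^\zeta=x+\mathrm iy$. Since $K$ is a positive operator, $x-\alpha|y|\ge Kp_l$. By Lemma \ref{lem:trig},
\begin{align*}
\re u^\zeta_{l+1}-\alpha|\im u^\zeta_{l+1}|&=1-\zeta^{|g|}e^{-x}\big(\cos(\theta g-y)+\alpha|\sin(\theta g-y)|\big)\\
&\ge1-e^{-x+\alpha|y|-s|g|}\ \ge\ p_{l+1}.
\end{align*}
So \eqref{eq:cone} holds for all $l$. In particular $\re u_l^\zeta\ge p_l$, and i) follows from \eqref{eq:whole} with $\zeta=1$.

ii) Let $\delta_l=|u_l^\zeta-u_l^1|$. We use that $|e^{-w}-e^{-w'}|\le e^{-q}|w-w'|$ whenever $\re w\ge q$ and $\re w'\ge q$. Together with \eqref{eq:cone} and $e^q\ge1+q$, this gives
\[
\delta_{l+1}\le e^{-Kp_l}\big(K\delta_l+(1-\zeta)|g|\big),\qquad p_{l+1}\ge e^{-Kp_l}\big(Kp_l+(1-e^{-s})|g|\big).
\]
By induction, $\delta_l\le\gamma p_l$ with $\gamma=(1-\zeta)/(1-e^{-s})$. Now \eqref{eq:whole} yields
\[
\big|\E\big(e^{\mathrm i\theta F}(1-\zeta^J)\big)\big|\le\sup_l\gamma\,\nu(p_l)e^{-\nu(p_l)}\le\gamma/e .
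\]
Take $\zeta=e^{-1/n}$. Then $1-\zeta\le1/n$, and $1-e^{-s}\ge s/2$ because $s\le\pi^2/8$. So $\gamma/e\le6/(n\theta^2)$. By Fourier inversion,
\[
(1-e^{-1})\,\bP(F=j,\ J\ge n)\le\E\big(\one_{\{F=j\}}(1-\zeta^J)\big)\le\frac1\pi\int_0^\pi\min\Big(1,\frac6{n\theta^2}\Big)d\theta\le\frac2\pi\sqrt{\frac6n}.
\]
Finally, $2\sqrt6/(\pi(1-e^{-1}))<3$.
\end{proof}

\begin{corollary}\label{cor:diag}
Let $N$ be a linear Hawkes process whose $d$ observed coordinates have order at most $d-1$. Then, for every $n>0$,
\[
\bP\big(N^1_T=\dots=N^d_T\ge n\big)\le\frac{3(d-1)^{3/2}}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
Each event of coordinate $1$ misses some other coordinate. If $N^1_T\ge n$, then for some $i\ne1$ at least $n/(d-1)$ events involve $1$ but not $i$. Apply Theorem \ref{thm:anti} ii) to $F=N^1_T-N^i_T$ and sum over $i$.
\end{proof}

\begin{remark}
The simplest GMHP with common events consists of $d$ copies of one Poisson process. Let $A$ be its count on $(0,T]$, with mean $\lambda$. By Corollary \ref{cor:diag} with $n=\lambda/2$, the total variation distance between $(A,\dots,A)$ and the counts of any linear process of order at most $d-1$ is at least $1-O(\lambda^{-1/2})$, with a constant that depends only on $d$. For $d=2$ this rate is exact. Indeed, two independent copies of $A$ are at distance $1-\sum_j\bP(A=j)^2$, and the sum is asymptotic to $(4\pi\lambda)^{-1/2}$.
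\end{remark}

\subsection{Weak limits}

The previous results are informative when common events are frequent. The next one applies however rare they are. We regard the observed coordinates as a $d$-tuple of finite measures on $[0,T]$, with the topology of weak convergence.

\begin{proposition}\label{prop:closed}
Suppose that the observed coordinates of a sequence of linear Hawkes processes have order at most $k$ and converge in law to $(M^1,\dots,M^d)$, where each $M^i$ is a finite simple point process. Then almost surely $\sum_iM^i(\{t\})\le k$ for all $t$.
\end{proposition}

\begin{proof}
Fix $\delta>0$. Let $A_\delta$ be the event that some open interval of length $\delta$ has total mass greater than $k$. Let $B_\delta$ be the event that a single coordinate gives mass at least $2$ to some closed interval of length $\delta$. Let $C_n$ be the event that the total mass is at least $n$.

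Consider one process of the sequence. Let $\sigma_j$ be the time of its $j$-th observed event, and let $Y_j$ be the number of observed events in $(\sigma_j,\sigma_j+\delta]$, with $Y_j=0$ if there is no $j$-th event. By Lemma \ref{lem:unique}, given the past at $\sigma_j$, the future is again a linear Hawkes process. The number of its clusters that contribute to $Y_j$ is Poisson, with some mean $\lambda$. So, conditionally,
\[
\bP(Y_j\ge d)\ge(1-e^{-\lambda/d})^d\ge\Big(\frac{1-e^{-\lambda}}d\Big)^d=\Big(\frac{\bP(Y_j\ge1)}d\Big)^d .
\]
By Jensen's inequality the outer inequality also holds unconditionally. Among $d+1$ observed events, two share a coordinate, so $\{Y_j\ge d\}\subset B_\delta$. On $A_\delta$ we have $Y_j\ge1$ for some $j$. Hence
\[
\bP(A_\delta)\le\bP(C_n)+nd\,\bP(B_\delta)^{1/d}.
\]
The set $A_\delta$ is open, while $B_\delta$ and $C_n$ are closed. So this inequality passes to the limit law. Under that law $\bP(B_\delta)\to0$ as $\delta\downarrow0$, and $\bP(C_n)\to0$ as $n\to\infty$. An atom of total mass greater than $k$ implies $A_\delta$ for every $\delta$, so it has probability zero.
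\end{proof}

\section{Applications}\label{sec:app}

We return briefly to the fields considered in \cite[Section 6]{BJN}. All counts below are assumed to be square integrable.

\subsection{Seismology and epidemiology}

Suppose that only the numbers of shocks or cases per window are recorded in $d$ regions. Within the class of concave Hawkes models and their mixtures, $R<c(d/k)$ implies that, with positive probability, some event involves more than $k$ regions at once. For $d=6$, the inequalities $R<7/18$, $R<2/9$ and $R<1/8$ require events that involve at least two, three and four regions, respectively. None of these thresholds can be raised.

The criterion is one-sided, and it depends on the model class. A small value of $R$ may also be caused by inhibition, by a convex response, or by delayed common shocks as in \cite{DGH}, where a hidden source produces exactly one later event in each affected coordinate.

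\subsection{Finance}

Let a price $P$ move by single ticks, at events of a stationary process of the form \eqref{eq:linear} or \eqref{eq:link} with concave links. The process may include any number of other order book events and marks. By Proposition \ref{prop:quarter} and Remark \ref{rem:mix}, the mean signature plot $T^{-1}\E(P_T-P_0)^2$ is at every scale $T$ at least one quarter of the rate of price changes. So no model of this type produces a stronger fall of the signature plot than the factor $4$ approached in \cite{BDHM}.

For two such prices with the same tick size, the same proposition applies to their spread. The variance of its increments grows at least linearly in $T$, unless all price changes are co-jumps that leave the spread unchanged.

\section{Appendix}

\subsection{The conditional law determined by an intensity kernel}

The following form of Jacod's uniqueness theorem \cite{Jac} is standard. We include its short proof.

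\begin{lemma}\label{lem:unique}
Let $\kappa$ be an intensity kernel, and let $N'$ be a marked point process on $(0,T]$, possibly explosive, adapted to a filtration $\bG$. Let $\sigma\le T$ be a stopping time such that $N'_{\le\sigma}$ is finite. If, after $\sigma$ and until explosion, the $\bG$-compensator of $N'$ is $\kappa(t,N'_{<t},dx)\,dt$, then the conditional law of $N'$ given $\cG_\sigma$ is $\bP_{\sigma,N'_{\le\sigma}}$.
\end{lemma}

\begin{proof}
Let $\xi=N'_{\le\sigma}$, and let $(\sigma',X')$ be the first point after $\sigma$, with $\sigma'=\infty$ if there is none. For $B\in\cG_\sigma$ the definition of the compensator gives
\[
\bP(B,\ \sigma'\le t,\ X'\in A)=\E\Big(\one_B\int_0^t\one_{\{\sigma<u\le\sigma'\}}\,\kappa(u,\xi,A)\,du\Big).
\]
So a regular conditional law $Q$ of $(\sigma',X')$ given $\cG_\sigma$ almost surely satisfies $Q(dt,dx)=Q(\sigma'\ge t)\,\kappa(t,\xi,dx)\,dt$ on $(\sigma,T]\times\cX$. Integrating over $x$ gives a linear equation for the survival function, whose only solution is $\exp(-\int_\sigma^t\kappa(u,\xi,\cX)\,du)$. Thus $Q$ is given by \eqref{eq:next}. Repeating the argument from $\sigma'\wedge T$ identifies the law of all successive points.
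\end{proof}

\subsection{A trigonometric inequality}

\begin{lemma}\label{lem:trig}
Let $0<\theta\le\pi$ and $\alpha=\tan(\theta/4)$. For $\varepsilon\in\{-1,0,1\}$ and $y\in\R$,
\[
\cos(\varepsilon\theta-y)+\alpha|\sin(\varepsilon\theta-y)|\le\exp\big(\alpha|y|-|\varepsilon|\theta^2/8\big).
\]
\end{lemma}

\begin{proof}
For $\varepsilon=0$ the left side is at most $1+\alpha|y|$. For $\varepsilon=\pm1$, let $\psi\in[0,\pi]$ be the distance from $\varepsilon\theta-y$ to $2\pi\mathbb Z$. Then $|y|\ge\theta-\psi$, and the left side equals
\[
\cos\psi+\alpha\sin\psi=\frac{\cos(\psi-\theta/4)}{\cos(\theta/4)} .
\]
We may assume that this is positive, so that $|\psi-\theta/4|<\pi/2$. On $(-\pi/2,\pi/2)$ the concave function $\log\cos$ lies below its tangent at $\theta/4$. The logarithm of the left side is therefore at most
\[
-\alpha(\psi-\theta/2)=\alpha(\theta-\psi)-\alpha\theta/2\le\alpha|y|-\theta^2/8 ,
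\]
where we used $\alpha\ge\theta/4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{And} D.~F. Anderson. Fluctuation impossibility results for stochastic burst networks. arXiv:2607.20823, 2026.

\bibitem{BDHM} E.~Bacry, S.~Delattre, M.~Hoffmann and J.-F. Muzy. Modelling microstructure noise with mutually exciting point processes. \emph{Quant. Finance}, 13:65--77, 2013. Cited by the numbering of arXiv:1101.3422.

\bibitem{BJN} T.~R. Bielecki, J.~Jakubowski and M.~Niew\k{e}g\l owski. Generalized multivariate Hawkes processes. arXiv:2004.13834, 2020.

\bibitem{BJN22} T.~R. Bielecki, J.~Jakubowski and M.~Niew\k{e}g\l owski. Construction and simulation of generalized multivariate Hawkes processes. \emph{Methodol. Comput. Appl. Probab.}, 24:2865--2896, 2022.

\bibitem{BJN23} T.~R. Bielecki, J.~Jakubowski and M.~Niew\k{e}g\l owski. Multivariate Hawkes processes with simultaneous occurrence of excitation events coming from different sources. \emph{Stoch. Models}, 39, 2023.

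\bibitem{BM} P.~Br\'emaud and L.~Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.}, 24:1563--1588, 1996.

\bibitem{DGH} T.~Deschatre, P.~Gruet and M.~Hoffmann. Common shock multivariate Hawkes processes and multiscale statistical calibration. arXiv:2612.11615, 2026.

\bibitem{H71} A.~G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58:83--90, 1971.

\bibitem{HO} A.~G. Hawkes and D.~Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.}, 11:493--503, 1974.

\bibitem{HR} L.~I. Hern\'andez Ru\'iz. An exchangeable pair-Hawkes reference model and a cumulant obstruction for hard-sphere collision statistics. arXiv:2608.24595, 2026.

\bibitem{Jac} J.~Jacod. Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete}, 31:235--253, 1975.

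\bibitem{JHR} S.~Jovanovi\'c, J.~Hertz and S.~Rotter. Cumulants of Hawkes point processes. \emph{Phys. Rev. E}, 91:042802, 2015.

\bibitem{LB} G.~Last and A.~Brandt. \emph{Marked Point Processes on the Real Line: The Dynamic Approach}. Springer, 1995.

\bibitem{LVP} I.~Lestas, G.~Vinnicombe and J.~Paulsson. Fundamental limits on the suppression of molecular fluctuations. \emph{Nature}, 467:174--178, 2010.

\bibitem{MR} E.~Mossel and S.~Roch. Submodularity of influence in social networks: from local to global. \emph{SIAM J. Comput.}, 39:2176--2188, 2010.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. Amortized efficiency of list update and paging rules. \emph{Comm. ACM}, 28:202--208, 1985.

\bibitem{SRG} B.~Staude, S.~Rotter and S.~Gr\"un. CuBIC: cumulant based inference of higher-order correlations in massively parallel spike trains. \emph{J. Comput. Neurosci.}, 29:327--350, 2010.

\end{thebibliography}
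\end{document}
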